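\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[text={16cm,24cm},centering]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ps}{\Phi^{\star}}
\DeclareMathOperator{\Ent}{Ent}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Super Poincaré inequalities and Orlicz norms: a proof by absorption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Zitt: a super Poincaré inequality written with the Orlicz norm of a Young function $\Phi$ implies the usual one, provided that $\Ps(y)/y^2\to\infty$. The proof bounds $\Phi$ by a linear term plus a small quadratic term, and absorbs the latter. It gives an explicit rate function, removes a factor $8$ from the range of validity, and does not need the convexity of $y\mapsto\Ps(\sqrt y)$. We then revisit Zitt's two applications, to the essential spectrum and to the Gaussian log Sobolev inequality (with a dimension free, non optimal constant).

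Keywords: Super Poincaré inequality, Orlicz norm, essential spectrum

MSC 2020: 39B62, 46E30, 47D07
\end{abstract}

\section{Introduction}
Functional inequalities translate spectral properties of a Markov generator into estimates on its Dirichlet form. The Poincaré inequality does this for the spectral gap, and the super Poincaré inequality (SPI) for the bottom of the essential spectrum. The SPI contains an $L^1$ remainder term, and this note concerns the possibility of replacing that term by an Orlicz norm.

We use the setting of \cite{Zit}. Let $V$ be a smooth function on $\R^d$ such that $\mu(dx)=e^{-V(x)}dx$ is finite. Let $H^1(\mu)$ be the space of $f\in L^2(\mu)$ whose weak gradient is in $L^2(\mu)$, and put
\[ D(f,f)=\int|\nabla f|^2\,d\mu,\qquad f\in H^1(\mu). \]
The self-adjoint operator associated with this form is $-L$, where $L=\Delta-\nabla V\cdot\nabla$.

The SPI is due to Wang \cite{Wan}, who related it to the essential spectrum of $L$; this relation was developed by Gong and Wang \cite{GW}. The main result of Zitt's paper \cite[Theorem 13]{Zit} says that, under growth and convexity assumptions on the Young function, an Orlicz version of the SPI for parameters $r>r_0$ implies the usual SPI for $r>8r_0$. Versions with an $L^p$ norm, $1\le p<2$, also appear in \cite[Section 6]{CG}.

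Zitt's proof, the only one we know for general Young functions, goes through capacities. It estimates the Orlicz norm of functions with small support by duality. It combines this estimate with the capacity form of the Poincaré inequality, through a case distinction on level sets, to bound the capacity of small sets from below. It then returns to the SPI by a criterion of Barthe, Cattiaux and Roberto \cite{BCR}, which costs the factor $8$.

We replace all these steps by the inequality
\[ \|f\|_\Phi^2\le\eps\|f\|_2^2+K(\eps)^2\|f\|_1^2, \]
which we prove in a few lines from the definitions. Inequalities of this type are classical. For powers, it is the usual interpolation inequality between Lebesgue norms \cite[Section 7.1]{GT}, and the resulting implication should be considered folklore. For Orlicz norms, it quantifies a known property of functions that increase essentially more slowly than $x^2$ \cite[Chapter VIII]{Ada}. Our contribution is the observation that this inequality alone proves Zitt's theorem, in a stronger form.

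Section \ref{sec:def} contains the definitions, and section \ref{sec:main} the theorem and its complete proof. The last two sections reprove the known results that serve as applications in \cite{Zit}. Section \ref{sec:spec} derives the SPI from a bound on the essential spectrum. Section \ref{sec:ex} shows that our rate function is precise enough to give the Gaussian log Sobolev inequality with a dimension free constant.

\section{The super Poincaré inequality and its Orlicz version}
\label{sec:def}
A finite Young function is an even convex function $\Phi:\R\to[0,\infty)$ that vanishes at $0$ and tends to infinity at infinity. Its Legendre transform $\Ps(y)=\sup_{x\ge0}(x|y|-\Phi(x))$ is nonnegative and vanishes at $0$. The two functions form a dual pair:
\begin{equation}\label{eq:dual}
\Phi(x)=\sup_{y\ge0}\bigl(xy-\Ps(y)\bigr),\qquad x\ge0.
\end{equation}
As in \cite{Zit}, the Orlicz space of $\Phi$ is given the Luxemburg norm
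\[ \|f\|_\Phi=\inf\Bigl\{\lambda>0:\ \int\Phi(|f|/\lambda)\,d\mu\le1\Bigr\}. \]

\begin{definition}[\cite{Wan,Zit}]
Let $r_0\ge0$ and $\beta:(r_0,\infty)\to(0,\infty)$. The SPI holds for $r>r_0$, with rate $\beta$, if
\begin{equation}\label{eq:spi}
\forall r>r_0,\ \forall f\in H^1(\mu),\qquad \|f\|_2^2\le rD(f,f)+\beta(r)\|f\|_1^2.
\end{equation}
The Orlicz SPI holds for $r>r_0$, with rate $\beta$, if
\begin{equation}\label{eq:ospi}
\forall r>r_0,\ \forall f\in H^1(\mu),\qquad \|f\|_2^2\le rD(f,f)+\beta(r)\|f\|_\Phi^2.
\end{equation}
These inequalities are called full if $r_0=0$, and partial otherwise.
\end{definition}

Requiring $f\in L^2(\mu)$ is not a restriction. For any locally Lipschitz $f$, one can apply either inequality to $\min(|f|,N)\in H^1(\mu)$ and let $N\to\infty$.

\section{From Orlicz norms to the $L^1$ norm}
\label{sec:main}
The following statement contains \cite[Theorem 13]{Zit}.

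\begin{theorem}\label{thm:main}
Let $(\Phi,\Ps)$ be a dual pair of finite Young functions such that $\Ps(y)/y^2\to\infty$ as $y\to\infty$, so that
\[ K(\eps)=\sup\Bigl\{y\ge0:\ \Ps(y)\le\frac{y^2}{2\eps}\Bigr\} \]
is finite for every $\eps>0$. If the Orlicz SPI holds for $r>r_0$ with rate $\beta$, then the SPI holds for $r>r_0$ with rate
\begin{equation}\label{eq:rate}
\tilde\beta(r)=\frac rs\,\beta(s)\,K\Bigl(\frac{r-s}{r\beta(s)}\Bigr)^2,
\end{equation}
where $s$ is any point of $(r_0,r)$, for instance $s=(r_0+r)/2$.
\end{theorem}

The only tool is the inequality announced in the introduction.

\begin{lemma}\label{lem:interp}
With $\Phi$ and $K$ as in the theorem, for all $\eps>0$ and $f\in L^1(\mu)\cap L^2(\mu)$,
\[ \|f\|_\Phi^2\le\eps\|f\|_2^2+K(\eps)^2\|f\|_1^2. \]
\end{lemma}

\begin{proof}[Proof of the lemma]
Write $K=K(\eps)$, and let $x,y\ge0$. If $y\le K$, then $xy-\Ps(y)\le Kx$. If $y>K$, then $xy-\Ps(y)\le xy-y^2/(2\eps)\le\eps x^2/2$. So \eqref{eq:dual} gives
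\[ \Phi(x)\le Kx+\frac\eps2x^2. \]
We may assume $f\ne0$. Put $\lambda=(\eps\|f\|_2^2+K^2\|f\|_1^2)^{1/2}$. Since $a\le(1+a^2)/2$ for every real $a$,
\[ \int\Phi(|f|/\lambda)\,d\mu
\le\frac{K\|f\|_1}{\lambda}+\frac{\eps\|f\|_2^2}{2\lambda^2}
\le\frac12+\frac{K^2\|f\|_1^2+\eps\|f\|_2^2}{2\lambda^2}=1. \]
Hence $\|f\|_\Phi\le\lambda$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:main}]
Let $r_0<s<r$, and define $\eps$ by $\beta(s)\eps=1-s/r$. By \eqref{eq:ospi} at $s$ and the lemma,
\[ \|f\|_2^2\le sD(f,f)+\Bigl(1-\frac sr\Bigr)\|f\|_2^2+\beta(s)K(\eps)^2\|f\|_1^2. \]
Subtract the middle term from both sides and multiply by $r/s$. The result is \eqref{eq:spi} with the rate \eqref{eq:rate}.
\end{proof}

\begin{remark}
The range $r>r_0$ cannot be improved in general. Integrating $|f|/\lambda\le\Phi(|f|/\lambda)+\Ps(1)$ gives $\|f\|_1\le(1+\Ps(1)\mu(\R^d))\|f\|_\Phi$. So the SPI implies the Orlicz SPI on the same range, and for $\Phi$ as in the theorem the two inequalities have the same optimal $r_0$.
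\end{remark}

\begin{remark}
The proof treats one function at a time, and uses no property of $D$ or $\mu$. Theorem \ref{thm:main} therefore holds on any measure space, with $H^1(\mu)$ replaced by any subset of $L^1\cap L^2$, and $D(f,f)$ by any nonnegative functional on that subset.
\end{remark}

\begin{remark}\label{rem:power}
Let $\Phi(x)=|x|^q$ with $1<q<2$, and $p=q/(q-1)$. Then $\|f\|_\Phi=\|f\|_q$ and $\Ps(y)=c|y|^p$ with $c=(q-1)q^{-p}$, so $K(\eps)=(2c\eps)^{-1/(p-2)}$. If $r_0=0$, the choice $s=r/2$ gives
\[ \tilde\beta(r)=2c^{-2/(p-2)}\beta(r/2)^{p/(p-2)}. \]
For $q=4/3$ we have $p=4$ and $c=27/256$, hence $\tilde\beta(r)\le20\,\beta(r/2)^2$.
\end{remark}

\section{From the essential spectrum to the SPI}
\label{sec:spec}
Zitt uses his theorem to recover the next result in the range $r>8r_0$. With theorem \ref{thm:main}, his argument gives the whole range $r>r_0$. It is even shorter to perform the absorption directly, without constructing a Young function. The spectral splitting below is the one used in \cite{GW,Zit}.

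\begin{theorem}[\cite{Wan,GW}]
Let $r_0\ge0$. Assume that the essential spectrum of $-L$ lies in $[1/r_0,\infty)$, this set being empty if $r_0=0$. Then the SPI holds for $r>r_0$.
\end{theorem}

\begin{proof}
For $s>0$, let $P_s$ be the spectral projection of $-L$ on $[0,1/s]$. Since $1\le s\lambda+\mathbf 1_{[0,1/s]}(\lambda)$ for $\lambda\ge0$, the spectral theorem gives
\begin{equation}\label{eq:split}
\|f\|_2^2\le sD(f,f)+\|P_sf\|_2^2.
\end{equation}
Let $r_0<s<r$. The compact interval $[0,1/s]$ misses the essential spectrum, so the range of $P_s$ has a finite orthonormal basis $u_1,\dots,u_N$. Put $\rho=(\sum_iu_i^2)^{1/2}\in L^2(\mu)$. The number $\|P_sf\|_2$ is the Euclidean norm of the vector $\int f\,(u_1,\dots,u_N)\,d\mu$. Hence, for every $M>0$,
\[ \|P_sf\|_2\le\int|f|\rho\,d\mu\le M\|f\|_1+\|(\rho-M)_+\|_2\|f\|_2. \]
By dominated convergence, we can choose $M$ such that $2\|(\rho-M)_+\|_2^2\le1-s/r$. Then
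\[ \|P_sf\|_2^2\le\Bigl(1-\frac sr\Bigr)\|f\|_2^2+2M^2\|f\|_1^2. \]
Inserting this in \eqref{eq:split} and absorbing as before gives \eqref{eq:spi} with $\beta(r)=2M^2r/s$.
\end{proof}

\section{Example: the Gaussian measure}
\label{sec:ex}
\subsection{Setting}
In this section $\mu$ is the standard Gaussian measure on $\R^d$, and $\Ent(f^2)=\int f^2\log(f^2/\|f\|_2^2)\,d\mu$. Following the plan of \cite[Section 5]{Zit}, we derive from the spectrum a weak form of Gross's inequality \cite{Gro}, whose optimal constant is $2$.

\begin{theorem}\label{thm:lsi}
For every $d$ and every $f\in H^1(\mu)$, one has $\Ent(f^2)\le(72e^4+12)\,D(f,f)$.
\end{theorem}

We use the following standard facts (see \cite[Chapter 1]{Bog} for background). Let $X,Y$ be independent standard Gaussian variables. The normalized Hermite polynomials are $H_k(x)=(k!)^{-1/2}\,\E(x+iY)^k$. The products $H_\alpha(x)=\prod_jH_{\alpha_j}(x_j)$, $\alpha\in\N^d$, form an orthonormal basis of $L^2(\mu)$, and $-LH_\alpha=|\alpha|H_\alpha$. In particular, the Poincaré inequality $\|f\|_2^2\le D(f,f)$ holds when $\int f\,d\mu=0$.

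\begin{remark}
We do not reuse the computation in the arXiv version of \cite{Zit}, because the explicit formula in its Lemma 14 needs a correction. For $\Ps(y)=|y|^p/p$ with $p>2$, that formula bounds $\|f\|_\Phi^2/\|f\|_2^2$ by $4p\,\mu(A)^{p/2}$ when $f$ is supported in $A$. For $f=\mathbf 1_A$, however, the ratio is a constant times $\mu(A)^{1-2/p}$. This does not affect the statement of Zitt's main theorem.
\end{remark}

\subsection{A bound on Hermite expansions}
The next lemma is a crude form of Nelson's hypercontractive estimate \cite{Nel}, which has $3$ in place of $20$. We prove it directly, so as not to assume hypercontractivity. The centering step and the induction on the dimension are classical ideas, going back to Glimm \cite{Gli} and Bonami \cite{Bon}.

\begin{lemma}\label{lem:hermite}
Every polynomial $g=\sum_\alpha a_\alpha H_\alpha$ satisfies $\|g\|_4^2\le\sum_\alpha20^{|\alpha|}a_\alpha^2$.
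\end{lemma}

\begin{proof}
Suppose first that $d=1$. By Jensen's inequality, and since $X^2+Y^2$ is exponential with mean $2$,
\[ \|H_k\|_4^4\le\frac{\E(X^2+Y^2)^{2k}}{(k!)^2}=4^k\binom{2k}{k}\le16^k. \]
Write $g=a_0+u$. As $\sum_{k\ge1}5^{-k}=1/4$, the Cauchy--Schwarz inequality gives
\[ 4\|u\|_4^2\le4\Bigl(\sum_{k\ge1}2^k|a_k|\Bigr)^2\le\sum_{k\ge1}20^ka_k^2. \]
Now expand $(a_0+u)^4$, and use $\int u\,d\mu=0$ and $4a_0u^3\le2a_0^2u^2+2u^4$:
\[ \|g\|_4^4\le a_0^4+8a_0^2\|u\|_2^2+3\|u\|_4^4\le\bigl(a_0^2+4\|u\|_4^2\bigr)^2. \]
This settles the case $d=1$. For $d>1$, write $g=\sum_kg_k(x_1,\dots,x_{d-1})H_k(x_d)$. The one dimensional case in the variable $x_d$, followed by the triangle inequality, yields
\[ \|g\|_4^2\le\Bigl\|\sum_k20^kg_k^2\Bigr\|_2\le\sum_k20^k\|g_k\|_4^2. \]
We conclude by induction on $d$.
\end{proof}

\subsection{From the SPI to the log Sobolev inequality}
\begin{proof}[Proof of theorem \ref{thm:lsi}]
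The function $P_sf$ is a combination of the $H_\alpha$ with $|\alpha|\le1/s$. By Hölder's inequality and lemma \ref{lem:hermite},
\[ \|P_sf\|_2^2=\int fP_sf\,d\mu\le20^{1/(2s)}\|f\|_{4/3}\|P_sf\|_2. \]
So \eqref{eq:split} gives the full Orlicz SPI for $\Phi(x)=|x|^{4/3}$, with $\beta(s)=20^{1/s}$. By theorem \ref{thm:main}, remark \ref{rem:power} and $20<e^3$,
\begin{equation}\label{eq:gauss}
\forall r>0,\qquad\|f\|_2^2\le rD(f,f)+e^{3+12/r}\|f\|_1^2.
\end{equation}

What remains is the standard slicing argument (\cite{BCLS,Wan}; see also \cite{CY}). Let $\|f\|_2=1$, and put $f_k=\min\bigl((|f|-e^k)_+,e^k\bigr)$ for integers $k\ge4$. By Markov's inequality $\mu(f_k\neq0)\le e^{-2k}$, so $\|f_k\|_1^2\le e^{-2k}\|f_k\|_2^2$. Applying \eqref{eq:gauss} to $f_k$ with $r=12/k$, and using $e^{3-k}\le1/2$, we get
\[ k\|f_k\|_2^2\le24\,D(f_k,f_k). \]
The gradients of the $f_k$ are carried by the disjoint sets $\{e^k<|f|<2e^k\}$, so $\sum_kD(f_k,f_k)\le D(f,f)$. On $\{e^{k+1}<|f|\le e^{k+2}\}$ we have $f_k=e^k$, hence $f^2\log f^2\le(2k+4)e^4f_k^2\le3e^4kf_k^2$. On $\{|f|\le e^5\}$ we have $f^2\log f^2\le10f^2$. Summing, and removing the normalization by homogeneity, we obtain for all $f\in H^1(\mu)$
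\[ \Ent(f^2)\le72e^4D(f,f)+10\|f\|_2^2. \]
Finally, Rothaus's lemma \cite{Rot} states that, on a probability space, $\Ent(f^2)\le\Ent(\bar f^2)+2\|\bar f\|_2^2$ for $f\in L^2$ and $\bar f=f-\int f\,d\mu$. Applying the last display and the Poincaré inequality to $\bar f$ finishes the proof.
\end{proof}

\end{document}
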